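\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lopt}{\mathcal{L}_\star}
\newcommand{\Lfit}{\mathcal{L}_{\rm fit}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{The Best Possible Test Loss\\ in a Solvable Model of Neural Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maloney, Roberts and Sully computed the test loss of ridgeless regression in a model with $N$ random features and $T$ training samples, and proposed a fit for the loss under optimal regularization. We determine the asymptotically smallest test loss that \emph{any} learning rule can reach from the same features and labels. For clean labels, its reciprocal is the reciprocal of their formula plus an explicit integral of the cube of the eigenvalue density of the features. The result covers general latent spectra, extends to label noise, and is attained to any accuracy by combining finitely many ridge regressions. For power-law data with exponent $\alpha$ we deduce that \emph{(i)} the proposed law $(1/N+1/T)^\alpha$, with its proposed constant, is unattainable for $\alpha<1$, exactly optimal for $\alpha=1$, and beaten for $\alpha>1$; \emph{(ii)} a single ridge is optimal only for $\alpha=1$; and \emph{(iii)} for $\alpha\le1$, equiparameterization minimizes the optimal loss at fixed $NT$.
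\end{abstract}

\tableofcontents

\section{Introduction}

The test loss of a large language model falls as a power of its size and of the size of its training set, until one resource limits the other \cite{kaplan,hoffmann}. Maloney, Roberts and Sully \cite{MRS} reproduced this behavior with a linear regression on $N$ random projections of $T$ Gaussian samples, whose latent covariance is $\Lambda$. Their main result, derived by summing planar diagrams, is the ridgeless test loss for clean labels. Up to normalization it reads
\begin{equation}\label{eq:MRS}
\Loss_0=\frac{\max(N,T)}{|N-T|}\,\Delta(n),\qquad
\tr\frac{\Lambda}{\Delta(n)+n\Lambda}=1,\qquad n\equiv\min(N,T).
\end{equation}
This diverges at \emph{equiparameterization}, $N=T$, which is where they argue a regularized model should operate. For a spectrum $\lambda_I=\lambda_+I^{-1-\alpha}$ in a very large latent space, they described the optimally regularized loss by the fit
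\begin{equation}\label{eq:fit}
\Lfit=k\lambda_+\Big(\frac1N+\frac1T\Big)^{\alpha},\qquad
k=\left[\frac{\pi/(1+\alpha)}{\sin(\pi/(1+\alpha))}\right]^{1+\alpha}.
\end{equation}

Both formulas concern one way of training. This leaves several questions:
\begin{itemize}
\item How much of the loss is forced by having only $N$ features and $T$ samples?
\item Can some other use of the same data improve on a tuned ridge?
\item Is \eqref{eq:fit} the true limit, and is $N=T$ still the best allocation?
\end{itemize}

Our main result answers the first question. Let $\Lopt$ be the smallest test loss over all measurable functions of the training features, the training labels and the test features. Under one regularity condition on $\Lambda$, we prove that for large and comparable $N$ and $T$
\begin{equation}\label{eq:main}
\frac1{\Lopt}=(1+o(1))\left[\frac1{\Loss_0}+\frac{4\pi^2}{3NT}\int_0^\infty e\,\rho_{N,T}(e)^3\,\dd e\right].
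\end{equation}
Here $\rho_{N,T}$ is the planar eigenvalue density of the Gram matrix of the features, and is determined by a scalar equation. The ridgeless formula is thus one of two terms in the optimal loss, and the other term keeps the loss finite at $N=T$. The precise statement, which includes label noise, is Theorem~\ref{thm:main}. Theorems~\ref{thm:fit}--\ref{thm:equi} apply it to the other two questions.

The main technical step is the lower bound. Features and labels fit into one rotationally invariant random matrix, and the test label is a missing entry of that matrix. The error of any prediction is then bounded below through the Fisher information of the matrix. A convexity argument shows that this Fisher information converges to its counterpart in free probability.

Much has been learned about this model since \cite{MRS}. Bach \cite{bach} analyzed ridgeless regression on random projections in the proportional limit. Zhang \cite{zhang} solved the model at every ridge and refined the scaling law for the tuned ridge; see also \cite{atanasov}. Defilippis, Loureiro and Misiakiewicz \cite{DLM} proved dimension-free approximations of the ridge loss with multiplicative error. Scaling laws have also been obtained for stochastic gradient descent \cite{lin,paquette} and for a quadratic deformation of the model \cite{dong}. Each of these works evaluates a specified algorithm. Bayes-optimal prediction with a \emph{known} feature map has been studied for classification \cite{clarte}. To our knowledge, the optimal loss of the present model, with its constant, has not been determined before. The ideas we borrow are discussed in \S\ref{sec:compare}.

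\medskip
\noindent The paper is arranged as follows.

In \S\ref{sec:pre}, we define learning rules and the spectral quantities that enter the answer.

In \S\ref{sec:solve}, we average over data and features (\S\ref{sec:avg}), prove an upper bound (\S\ref{sec:upper}) and a matching lower bound (\S\ref{sec:lower}), and assemble the main theorem (\S\ref{sec:result}).

In \S\ref{sec:discuss}, we specialize to power-law data, and in \S\ref{sec:end} we describe what remains open. Appendix~\ref{app:rmt} proves the random matrix estimates, and Appendix~\ref{app:explicit} evaluates the optimal loss at $N=T$.

\section{Prerequisites for an Optimal Scaling Law}\label{sec:pre}

\subsection{Learning Rules}

Let $\Lambda$ be a positive definite $M\times M$ matrix. The $T$ columns of $x$ and the test input $\widehat x$ are drawn from $\mathcal N(0,\Lambda)$. The feature weights $u\in\mathbb R^{N\times M}$ and the teacher $w\in\mathbb R^{1\times M}$ have standard Gaussian entries. Each training label carries Gaussian noise of variance $\sigma^2\ge0$. All these variables are independent. The features are $\varphi=ux$ and $\widehat\varphi=u\widehat x$.\footnote{To recover the conventions of \cite{MRS}, put $\sigma^2=M\sigma_\epsilon^2/\sigma_w^2$, multiply our losses by $\sigma_w^2/(2M)$, and multiply our ridge parameters by $\sigma_u^2/M$.}

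A \textbf{learning rule} is a measurable function $\widehat z$ of $(\varphi,\,wx+\epsilon,\,\widehat\varphi)$. It may depend on $\Lambda$ and $\sigma$. Like the regression in \cite{MRS}, it is given the features but not $u$ or the latent inputs. We set
\[
\Loss(\widehat z)=\E(\widehat z-w\widehat x)^2,\qquad \Lopt=\inf_{\widehat z}\Loss(\widehat z).
\]
Ridge regression is the rule $\widehat z_\gamma=(wx+\epsilon)(\varphi^\top\varphi+\gamma)^{-1}\varphi^\top\widehat\varphi$. A \textbf{ridge combination} is a finite sum $\sum_jc_j\widehat z_{\gamma_j}$ with deterministic $\gamma_j>0$ and deterministic real weights satisfying $\sum_jc_j=1$. The weights may be negative.

\subsection{Spectral Quantities}

For a matrix $A\succeq0$, write $D_A(\nu)=\tr A(A+\nu)^{-1}$. As $\nu$ grows, $D_A(\nu)$ decreases and $\nu D_A(\nu)$ increases. Hence $\log D_A$ is $1$-Lipschitz in $\log\nu$. The function $\Delta$ in \eqref{eq:MRS} is defined for all real $0<t<M$ by $D_\Lambda(\Delta(t)/t)=t$, and it is decreasing. We put $\Delta(t)=0$ for $t\ge M$.

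For $\gamma>0$, let $d_{N,T}(\gamma)$ be the unique solution in $(0,n)$ of
\begin{equation}\label{eq:dfinite}
d=D_\Lambda\!\left(\frac{\gamma}{(N-d)(T-d)}\right).
\end{equation}
We will see that, when $M>n$, there is a density $\rho_{N,T}$ of total mass $n$ such that
\begin{equation}\label{eq:rhofinite}
d_{N,T}(\gamma)=\int_0^\infty\frac{e\,\rho_{N,T}(e)}{e+\gamma}\,\dd e,
\qquad\text{so that}\qquad
\rho_{N,T}(e)=\frac{\im d_{N,T}(-e-i0)}{\pi e}.
\end{equation}

Finally, for $0<c<1$ we call $(\Lambda,N,T)$ \textbf{$c$-regular} if
\begin{equation}\label{eq:regular}
c\le N/T\le 1/c,\qquad \Delta((1+c)T)\ge c\,\Delta((1-c)n)>0 .
\end{equation}
This says that the unexplained variance does not collapse near the scale of $N$ and $T$. It puts no upper bound on $M$ or on the condition number of $\Lambda$.

For a power law, comparison with an integral gives $\Delta(t)\le k\lambda_+t^{-\alpha}$. Keeping only the top $j$ eigenvalues gives $\Delta(t)\ge(j-t)\lambda_j$ for $j\le M$. So power laws satisfy \eqref{eq:regular} with a fixed $c$ whenever $N$ and $T$ are comparable and $M/T$ stays above a constant larger than one.

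\section{Solving for the Optimal Loss}\label{sec:solve}

\subsection{Setup}\label{sec:setup}

\subsubsection*{One Matrix for Features and Labels}

Write $(\widehat x,x)=\Lambda^{1/2}Z$ with $Z$ standard Gaussian, and form the $(N+1)\times(T+1)$ matrix
\[
X=\begin{pmatrix}w\\u\end{pmatrix}\Lambda^{1/2}Z
=\begin{pmatrix}w\widehat x&wx\\ \widehat\varphi&\varphi\end{pmatrix}
\equiv\begin{pmatrix}y^\top\\ \Phi\end{pmatrix}.
\]
Rows and columns are numbered from $0$. Give the test label its own independent noise $\epsilon_0$, and put $\widetilde y=y+\epsilon\in\mathbb R^{T+1}$. A learning rule is then a function of $\Phi$ and $\widetilde y_1,\dots,\widetilde y_T$, and
\[
\Loss(\widehat z)+\sigma^2=\E(\widetilde y_0-\widehat z)^2 .
\]
We will use the matrices
\[
S=Z^\top\Lambda Z,\qquad K=\Phi^\top\Phi/T,\qquad Q_\gamma=(K+\gamma)^{-1}.
\]
Given $S$, the rows of $X$ are independent $\mathcal N(0,S)$ vectors. For $M>T$ we can thus write $X=GS^{1/2}$, with $G$ standard Gaussian and independent of $S$. For orthogonal $O_1,O_2$, the joint law is invariant under
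\begin{equation}\label{eq:inv}
(X,S,\epsilon)\mapsto(O_1XO_2,\;O_2^\top SO_2,\;O_2^\top\epsilon).
\end{equation}

\subsubsection*{Convergent Sequences}

Put $\overline D(\nu)=T^{-1}D_\Lambda(\nu/T)$. We call a sequence of models \textbf{convergent} if $T\to\infty$, $N/T\to q\in(0,\infty)$, the noise variance has a finite limit (also written $\sigma^2$), and $\overline D$ converges pointwise to a finite function $D_\infty$ with
\begin{equation}\label{eq:conv}
D_\infty(\nu_0)>1,\qquad D_\infty(\nu_1)<\min(q,1)\qquad\text{for some }\nu_0,\nu_1>0 .
\end{equation}
Until \S\ref{sec:result} we work along one such sequence. Since $D_\infty$ is positive, continuous and nonincreasing, for each $\gamma>0$ there is a unique $d=d(\gamma)\in(0,\min(q,1))$ with
\begin{equation}\label{eq:d}
d=D_\infty(1/W),\qquad W=W(\gamma)\equiv\frac{(q-d)(1-d)}{\gamma}.
\end{equation}

\subsubsection*{Stieltjes Transforms}

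Suppose that $\kappa_T$ are positive measures on $[0,\infty)$ and that $\int\dd\kappa_T/(e+\gamma)$ has a finite limit for every rational $\gamma>0$. The functions $(1+e)/(e+\gamma)$ span a dense subspace of $C[0,\infty]$, so the measures $\kappa_T/(1+e)$ converge weakly on $[0,\infty]$. It follows that there is a unique measure $\kappa$ on $[0,\infty)$ with
\begin{equation}\label{eq:stieltjes}
\int\frac{\dd\kappa_T}{e+\gamma}\to\text{const}+\int\frac{\dd\kappa}{e+\gamma},
\qquad
\int f\,\dd\kappa_T\to\int f\,\dd\kappa\quad\text{for continuous }f=o(1/e).
\end{equation}
By passing to subsequences, the same statement holds for random measures and convergence in probability.

\subsection{Averaging over Data and Features}\label{sec:avg}

We need four estimates. They are of a standard kind, but we must allow unbounded spectra, so we prove them in Appendix~\ref{app:rmt}.

\begin{lemma}\label{lem:rmt}
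For each $\gamma>0$ and $1\le p<\infty$:
\begin{enumerate}
\item[(a)] $T^{-1}\tr KQ_\gamma\to d$ in probability;
\item[(b)] $1/(Q_\gamma)_{00}\to\gamma/(1-d)$ in $L^p$;
\item[(c)] $T^{-1}\tr SQ_\gamma\to d/(q-d)$ in $L^p$;
\item[(d)] there is a constant $s_0>0$ such that $\mathbb P(S\succeq s_0)\to1$.
\end{enumerate}
\end{lemma}

By (a), (c) and \eqref{eq:stieltjes}, there are measures $\mu$ and $\omega$ on $[0,\infty)$ with
\begin{equation}\label{eq:muomega}
m(\gamma)\equiv\int\frac{\dd\mu}{e+\gamma}=\frac{1-d}{\gamma},\qquad
\text{const}+\int\frac{\dd\omega}{e+\gamma}=\frac q{q-d},
\end{equation}
such that, for continuous $f=o(1/e)$,
\begin{equation}\label{eq:traces}
\frac{\tr f(K)}{T+1}\to\int f\,\dd\mu,\qquad \frac{\tr Sf(K)}{T+1}\to\int f\,\dd\omega .
\end{equation}
These limits hold in every $L^p$, by (c) and domination. The mass of $\mu$ is at most one. By (d) we have $\omega\ge s_0\mu$, so we may define
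\begin{equation}\label{eq:info}
\psi=\frac{\dd\mu}{\dd\omega}\le\frac1{s_0},\qquad
\omega_\sigma=\omega+\sigma^2\mu,\qquad
\psi_\sigma=\frac{\dd\mu}{\dd\omega_\sigma}=\frac{\psi}{1+\sigma^2\psi},\qquad
\Info_\sigma=\int\psi_\sigma\,\dd\mu .
\end{equation}
Note that $\Info_\sigma=\int\psi_\sigma^2\,\dd\omega_\sigma$. Our goal is to show that $\Lopt+\sigma^2\to1/\Info_\sigma$, and we first evaluate this number.

Since $D_\infty(1/W)=d<1$, we have $W<1/\nu_0$. Therefore $d(0+)=\min(q,1)$ and $\mu(\{0\})=(1-q)_+$. Since $d<\min(q,1)$, the measure $\mu$ also has mass on $(0,\infty)$. So $d$ is strictly decreasing, $W$ is decreasing by \eqref{eq:d}, and $W_0=W(0+)$ exists. With $a=|1-q|$ and $g(\gamma)=\int_{(0,\infty)}\dd\mu/(e+\gamma)$, we have
\begin{equation}\label{eq:g}
1-d=(1-q)_++\gamma g,\qquad q-d=(q-1)_++\gamma g,\qquad W=g\,(a+\gamma g).
\end{equation}
The relations \eqref{eq:muomega} and \eqref{eq:g} continue analytically to $\gamma\in\mathbb C\setminus(-\infty,0]$.

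\begin{lemma}\label{lem:density}
On $(0,\infty)$, the measure $\mu$ has a density $\rho$ with $\rho(e)^2\le2q/(s_0e)$. We have
\begin{equation}\label{eq:psi}
\psi(e)=\frac{|q-d(-e-i0)|^2}{qe}\quad\text{for $\mu$-a.e. }e>0,\qquad \psi(0)=\frac{W_0}q\quad\text{if }q<1 .
\end{equation}
Writing $g(-e-i0)=g_R(e)+i\pi\rho(e)$,
\begin{equation}\label{eq:cubic}
q\,\Info_0=\int_0^\infty\frac{(a-2eg_R)^2}{e}\,\rho\,\dd e=aW_0+\frac{4\pi^2}3\int_0^\infty e\rho^3\,\dd e .
\end{equation}
\end{lemma}

\begin{proof}
Take $\gamma=-e-i\eta$ with $0<\eta\le e/2$. From $\omega\ge s_0\mu$,
\[
s_0\im m\le\im\frac q{q-d}=\frac{q\im d}{|q-d|^2}\le\frac q{\im d}.
\]
Let $\beta=\mu([e-\eta,e+\eta])/(2\eta)$. Up to a real constant, $d$ is the Stieltjes transform of the measure $e\,\dd\mu$. Thus $\im m\ge\beta$ and $\im d\ge e\beta/2$, which gives $\beta^2\le2q/(s_0e)$. This proves the first claim.

By Stieltjes inversion, $\im d(-e-i0)=\pi e\rho(e)$ almost everywhere. Where $\rho>0$, the absolutely continuous part of $\omega$ therefore has density $qe\rho/|q-d|^2$. If $q<1$, then
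\[
\omega(\{0\})=\lim_{\gamma\downarrow0}\frac{q\gamma}{q-d}=\frac{q(1-q)}{W_0}.
\]
This proves \eqref{eq:psi}.

For \eqref{eq:cubic} we use three identities:
\begin{equation}\label{eq:three}
a^2\int\frac\rho e=aW_0,\qquad a\int g_R\,\rho=0,\qquad \int e\,g_R^2\,\rho=\frac{\pi^2}3\int e\rho^3 .
\end{equation}
The first two are needed only when $a>0$. The first follows from \eqref{eq:g} as $\gamma\downarrow0$. Together with the bound on $\rho$ it gives $\rho\in L^2$, and the second is then the antisymmetry of the Hilbert transform.

For the third, the function $|s|\rho(s^2)$ is bounded and integrable on $\mathbb R$. By M.~Riesz's theorem, its Cauchy transform $z\,g(-z^2)$ lies in the Hardy space $H^3$ of the upper half-plane. The cube lies in $H^1$, so its integral over $\mathbb R$ vanishes. The imaginary part of this statement, with $e=s^2$, is the third identity.

Finally, \eqref{eq:g} and \eqref{eq:psi} give
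\[
q\,\Info_0=(1-q)_+W_0+\int\frac{((q-1)_+-eg_R)^2+\pi^2e^2\rho^2}{e}\,\rho\,\dd e .
\]
Expand the square here and in the middle expression of \eqref{eq:cubic}. By \eqref{eq:three}, both equal the right side of \eqref{eq:cubic}.
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

We begin with what ridge combinations achieve.

\begin{lemma}\label{lem:upper}
Fix finitely many $\gamma_j>0$ and real weights $c_j$ summing to one. Then
\begin{equation}\label{eq:combo}
\Loss\Big(\sum_jc_j\widehat z_{T\gamma_j}\Big)+\sigma^2\to\int f^2\,\dd\omega_\sigma,\qquad
f(e)=\sum_j\frac{c_j}{m(\gamma_j)(e+\gamma_j)} .
\end{equation}
The infimum of these limits is $1/\Info_\sigma$. A given $f$ attains it if and only if the measure $f\omega_\sigma$ is proportional to $\mu$.
\end{lemma}

\begin{proof}
Block inversion of $K+\gamma$ gives the leave-one-out identity
\[
r_\gamma\equiv\widetilde y_0-\widehat z_{T\gamma}=\frac{(Q_\gamma\widetilde y)_0}{(Q_\gamma)_{00}} .
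\]
Given $(S,\Phi)$, the vector $\widetilde y$ is centered with covariance $S+\sigma^2$. Hence
\[
\E\,r_\gamma r_{\gamma'}=\E\frac{(Q_\gamma(S+\sigma^2)Q_{\gamma'})_{00}}{(Q_\gamma)_{00}(Q_{\gamma'})_{00}} .
\]
For a uniform unit vector $v\in\mathbb R^{T+1}$ and $A\succeq0$, we have $\E(v^\top Av)^2\le3(\tr A)^2/(T+1)^2$. So the numerator is bounded in $L^2$, by \eqref{eq:inv}, Cauchy--Schwarz and Lemma~\ref{lem:rmt}(c). Lemma~\ref{lem:rmt}(b) then lets us replace the denominator by its limit. By \eqref{eq:inv}, the mean of the numerator is the mean of a normalized trace, and \eqref{eq:traces} gives
\begin{equation}\label{eq:kernel}
\E\,r_\gamma r_{\gamma'}\to\mathcal K(\gamma,\gamma')\equiv\frac1{m(\gamma)m(\gamma')}\int\frac{\dd\omega_\sigma}{(e+\gamma)(e+\gamma')} .
\end{equation}
Summing against the weights proves \eqref{eq:combo}.

The functions $f$ in \eqref{eq:combo} are exactly the elements of the span of $\{1/(e+\gamma)\}_{\gamma>0}$ with $\int f\psi_\sigma\,\dd\omega_\sigma=1$. This span is dense in $L^2(\omega_\sigma)$: if $\chi$ is orthogonal to it, then $\chi\omega_\sigma$ has zero Stieltjes transform, so $\chi=0$. The remaining claims are the Cauchy--Schwarz inequality for $f$ and $\psi_\sigma$ and its equality case.
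\end{proof}

The same limits hold if the $\gamma_j$ depend on $T$ and converge to positive numbers. Such a change multiplies $1/(e+\gamma_j)$ by $1+o(1)$, uniformly in $e$.

\subsection{The Lower Bound}\label{sec:lower}

We now show that no rule does better. Write $\E'$ for expectation conditional on the event $S\succeq s_0$. This conditioning preserves the invariance \eqref{eq:inv} and the representation $X=GS^{1/2}$. It also preserves the limits in Lemma~\ref{lem:rmt} and \eqref{eq:traces}, because the event has probability tending to one.

\subsubsection{The Fisher Information}

Under $\E'$, the matrix $X$ has the smooth positive density
\[
p(X)\propto\E'_S\Big[(\det S)^{-(N+1)/2}\exp\big(-\tfrac12\tr XS^{-1}X^\top\big)\Big].
\]
Its \textbf{score} is $\xi=-\nabla\log p=X\,\E'[S^{-1}\mid X]$.

\begin{lemma}\label{lem:score}
We have $\E'\xi_{00}^2\to\Info_0$.
\end{lemma}

Integration by parts will tell us averages of the score against smooth functions of the spectrum. That alone does not control its square, since the score might oscillate from one singular value to the next. Convexity rules this out.

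\begin{proof}
\emph{(i) Monotonicity.}
Write the singular value decomposition as $X=\sum_i\sqrt{Te_i}\,\mathsf u_i\mathsf v_i^\top$. Almost surely the $e_i$ are positive and distinct. By (a) of Lemma~\ref{lem:rmt} and interlacing, $T^{-1}\sum_i\delta_{e_i}$ converges vaguely on $(0,\infty)$, in probability, to $\rho\,\dd e$.

By \eqref{eq:inv}, $\xi(O_1XO_2)=O_1\xi(X)O_2$. The matrix $X$ is unchanged when we reflect a pair $(\mathsf u_i,\mathsf v_i)$ or a left or right null vector. So $\xi$ is unchanged too, which forces
\[
\xi=\sum_ih_i\sqrt{Te_i}\,\mathsf u_i\mathsf v_i^\top
\]
for some numbers $h_i$. From $\xi=X\E'[S^{-1}\mid X]$ and $\xi X^\top=\E'[GG^\top\mid X]$ we read off
\begin{equation}\label{eq:hbounds}
0\le h_i\le1/s_0,\qquad e_ih_i\le\Gamma\equiv\E'[\|G\|_{\rm op}^2\mid X]/T,\qquad \E'\Gamma^2=O(1).
\end{equation}

Since $S^{-1}\preceq1/s_0$, the function $p(X)\exp(\|X\|_F^2/2s_0)$ is a mixture of log-convex functions. By H\"older's inequality it is log-convex. The gradient of its logarithm, $X/s_0-\xi$, is therefore a monotone map. Compare this map at $X$ and at the matrix obtained by exchanging $e_i$ and $e_j$, which has the form $O_1XO_2$. We find
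\begin{equation}\label{eq:monotone}
(b_i-b_j)(\sqrt{e_i}-\sqrt{e_j})\ge0,\qquad b_i\equiv\sqrt{e_i}\,(1/s_0-h_i).
\end{equation}

\emph{(ii) Integration by parts.}
Fix $\gamma>0$, and let $R=(X^\top X/T+\gamma)^{-1}$ and $F(X)=XR$. The derivative of $F$ is the linear map
\[
F'[H]=(1-XRX^\top/T)\,HR-FH^\top F/T .
\]
Its operator norm is at most $5/(4\gamma)$, and $\|F\|_F^2=O(T^2)$. With $\widehat d=\sum_ie_i/(e_i+\gamma)$, its trace is
\[
\operatorname{div}F=\frac{(N+1-\widehat d\,)(T+1-\widehat d\,)}{\gamma}-\sum_i\frac{e_i}{(e_i+\gamma)^2}.
\]
So $T^{-2}\operatorname{div}F\to W(\gamma)$ in probability.

Two Gaussian integrations by parts, conditional on $S$, give the second-order Stein identity
\[
\E'\big(\langle XS^{-1},F\rangle-\operatorname{div}F\big)^2=\E'\big[\langle FS^{-1},F\rangle+\tr(F'\circ F')\big]=O(T^2),
\]
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. By Jensen's inequality conditional on $X$, the same bound holds with $\xi$ in place of $XS^{-1}$. Dividing $\langle\xi,F\rangle$ by $T^2$, we conclude that
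\begin{equation}\label{eq:weak}
\frac1T\sum_i\frac{e_ih_i}{e_i+\gamma}\to W(\gamma)\qquad\text{in probability.}
\end{equation}

\emph{(iii) From averages to squares.}
Given any subsequence, pass to a further one along which the convergence of $T^{-1}\sum_i\delta_{e_i}$ and the limits \eqref{eq:weak}, for all rational $\gamma$, hold almost surely. Fix such an outcome.

Let $b_T(e)=\max\{b_i:e_i\le e\}$, with $\max\emptyset=0$. This function is nondecreasing and lies between $0$ and $\sqrt e/s_0$. By \eqref{eq:monotone}, $b_T(e_i)=b_i$. By Helly's theorem, every subsequence of $(b_T)$ has a pointwise convergent subsequence. Let $b$ be such a limit, and put $h(e)=1/s_0-b(e)/\sqrt e$.

By monotonicity, $b_T(e_T)\to b(e)$ whenever $e_T\to e$ and $b$ is continuous at $e$. The discontinuities of $b$ are countable, so they carry no mass under $\rho\,\dd e$. Hence, for $\chi\in C_c[0,\infty)$ and $j=1,2$,
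\begin{equation}\label{eq:strong}
\frac1T\sum_i\chi(e_i)\,e_ih_i^j\to\int\chi\,e\,h^j\rho\,\dd e .
\end{equation}
Here a small neighborhood of zero contributes negligibly, because of the factor $e_i$ and the bound on $h_i$.

The case $j=1$, together with \eqref{eq:weak} and \eqref{eq:stieltjes}, shows that $W$ is a constant plus the Stieltjes transform of $eh\rho\,\dd e$. By \eqref{eq:g}, $\im W(-e-i0)=\pi\rho\,(a-2eg_R)$. Therefore $eh=a-2eg_R$ almost everywhere on $\{\rho>0\}$. The limit for $j=2$ is thus independent of all our choices, and
\[
\frac1T\sum_i\chi(e_i)\,e_ih_i^2\to\int\chi\,\frac{(a-2eg_R)^2}e\,\rho\,\dd e
\]
in probability along the full sequence. The left side is bounded, so the expectations converge as well.

By \eqref{eq:hbounds}, $T^{-1}\E'\sum_{e_i>t}e_ih_i^2=O(1/t)$ uniformly in $T$. We may therefore let $\chi\uparrow1$, and \eqref{eq:cubic} gives $T^{-1}\E'\sum_ie_ih_i^2\to q\,\Info_0$. Finally, the entries of $\xi$ are identically distributed, so
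\[
\E'\xi_{00}^2=\frac{T\,\E'\sum_ie_ih_i^2}{(N+1)(T+1)}\to\Info_0 .\qedhere
\]
\end{proof}

\subsubsection{From Information to Loss}

The last step is a Cram\'er--Rao argument, arranged to include the label noise.

\begin{lemma}\label{lem:lower}
We have $\liminf(\Lopt+\sigma^2)\ge1/\Info_\sigma$.
\end{lemma}

\begin{proof}
Take a nonnegative $f\in C_c[0,\infty)$, and put $P=f(K)$ and $C=(1+\sigma^2P)^{-1}$. Let $\xi^0=\E'[S^{-1}y\mid X]$ be row $0$ of the score, and define
\[
\zeta=C(\xi^0+P\epsilon)=\E'\big[C(S^{-1}y+P\epsilon)\mid X,\epsilon\big].
\]
Given $(S,\Phi)$, the vectors $C(S^{-1}y+P\epsilon)$ and $\widetilde y$ are centered and jointly Gaussian. Their cross-covariance is $C(1+\sigma^2P)=1$. So coordinate $0$ of the first vector is conditionally independent of the training labels and has covariance one with $\widetilde y_0$. It follows that every rule of finite loss satisfies $\E'\zeta_0(\widetilde y_0-\widehat z)=1$. By Cauchy--Schwarz,
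\begin{equation}\label{eq:CR}
\Lopt+\sigma^2\ge\frac{\mathbb P(S\succeq s_0)}{\E'\zeta_0^2},\qquad\text{where}\quad\E'\zeta_0^2=\frac{\E'|\zeta|^2}{T+1}.
\end{equation}

Now write $\zeta=C(\xi^0-Py)+CP\widetilde y$, and note that $\|C\|_{\rm op}\le1$. We have $\E'[(\xi^0)^\top Py]=\E'\tr P$ and $\E'|Py|^2=\E'\tr SP^2$. Lemma~\ref{lem:score} and \eqref{eq:traces} therefore give
\[
\frac{\E'|\xi^0-Py|^2}{T+1}\to\Info_0-2\int f\,\dd\mu+\int f^2\,\dd\omega=\|f-\psi\|^2_{L^2(\omega)},
\]
and similarly
\[
\frac{\E'|CP\widetilde y|^2}{T+1}\to\int\Big(\frac f{1+\sigma^2f}\Big)^2\dd\omega_\sigma .
\]
Let $f\to\psi$ in $L^2(\omega)$. The first limit tends to zero. The second tends to $\Info_\sigma$, because $t\mapsto t/(1+\sigma^2t)$ is $1$-Lipschitz on $[0,\infty)$ and $\omega_\sigma\le(1+\sigma^2/s_0)\,\omega$. The triangle inequality and \eqref{eq:CR} finish the proof.
\end{proof}

\subsection{The Result}\label{sec:result}

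The two bounds agree. We can now state the answer for a finite model, in terms of the quantities of \S\ref{sec:pre}. At $N=T$ we read $1/\Loss_0$ as zero.

\begin{theorem}\label{thm:main}
Fix $0<c<1$. The following hold as $n\to\infty$, uniformly over all $c$-regular $(\Lambda,N,T)$ and all $0\le\sigma^2\le\Delta(n)/c$.
\begin{enumerate}
\item[(a)] For clean labels,
\[
\frac1{\Lopt}=(1+o(1))\left[\frac1{\Loss_0}+\frac{4\pi^2}{3NT}\int_0^\infty e\,\rho_{N,T}(e)^3\,\dd e\right].
\]
\item[(b)] In general, $\Lopt=(1+o(1))(V-\sigma^2)$, where
\[
\frac TV=\frac{(T-N)_+}{\Delta(n)+\sigma^2}+\int_0^\infty\frac{\rho_{N,T}(e)\,\dd e}{\widehat s(e)+\sigma^2},
\qquad
\widehat s(e)=\frac{Ne}{|N-d_{N,T}(-e-i0)|^2}.
\]
\item[(c)] For every $\varepsilon>0$ there is $J=J(c,\varepsilon)$ such that, whenever $n\ge J$, some combination of at most $J$ ridge regressions has loss at most $(1+\varepsilon)\Lopt$.
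\end{enumerate}
For clean labels, (a) and (c) also hold if $(\Lambda,T,N)$ is $c$-regular instead.
\end{theorem}

\begin{proof}
Along any convergent sequence, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\begin{equation}\label{eq:limit}
\Lopt\to1/\Info_\sigma-\sigma^2 .
\end{equation}
This limit depends only on $(q,\sigma^2,D_\infty)$. It is finite, and it is at least $s_0$ by \eqref{eq:info}.

\emph{The finite formulas.} Fix one model with $M>T$. Define its $j$-fold copy to be $(j^{-1}\Lambda\otimes I_j,\,jN,\,jT)$, with the same noise. Every copy has the same function $\overline D$. So the copies form a convergent sequence, with $q=N/T$ and $D_\infty=\overline D$.

For this sequence, $d(\gamma)=d_{N,T}(T\gamma)/T$. Since $d(\infty)=0$, the measure $\mu$ has mass one, and \eqref{eq:rhofinite} holds with $\rho_{N,T}(Te)=\rho(e)$. Equation \eqref{eq:dfinite} is symmetric in $N$ and $T$, so this proves \eqref{eq:rhofinite} whenever $M>n$. We also have $1/W_0=T\Delta(n)/n$. Now \eqref{eq:psi} says that $\Info_\sigma=1/V$, and \eqref{eq:cubic} says that $\Info_0$ is the bracket in (a). In particular, (a) is the case $\sigma=0$ of (b).

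\emph{Compactness.} Suppose that (b) fails by a fixed relative amount along a sequence of regular models with $n\to\infty$. The statement is unchanged by a common rescaling of $\Lambda$ and $\sigma^2$, so we may take $\Delta(n)=1$. Then \eqref{eq:regular} gives
\[
\overline D(c/2)\ge1+c,\qquad \overline D\Big(\frac1{c^2(1-c)}\Big)\le(1-c)\frac nT .
\]
Since $\log\overline D$ is $1$-Lipschitz in $\log\nu$, some subsequence is convergent, and \eqref{eq:limit} holds along it.

Replace each model in this subsequence by a copy so large that its optimal loss is within $1/T$ of $V-\sigma^2$. The new sequence is convergent with the same $(q,\sigma^2,D_\infty)$. Hence $V-\sigma^2$ has the same positive limit as $\Lopt$, which is a contradiction.

If (c) failed, then for each $J$ there would be a model with $n\ge J$ in which no $J$-term combination suffices. A convergent subsequence of these models would contradict Lemma~\ref{lem:upper} and \eqref{eq:limit}.

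\emph{Duality.} For clean labels, a learning rule is any function of the entries of $X$ other than $X_{00}$. Transposing $X$ exchanges $N$ and $T$, and it preserves this class and each $\widehat z_\gamma$. This proves the last assertion.
\end{proof}

\subsection{Comparison with Other Approaches}\label{sec:compare}

The diagonal of the kernel \eqref{eq:kernel} is the known loss of a single ridge \cite{zhang,atanasov,DLM}. Mixing ridge-type estimators is also an established idea, for example in portfolio selection \cite{kelly} and self-distillation \cite{dang}. What Theorem~\ref{thm:main} adds is that no measurable rule does better than these mixtures, together with the value of the optimum.

The function $\widehat s$ is the nonlinear shrinkage of Ledoit and P\'ech\'e \cite{LP}. Here it estimates the covariance $S$ between samples, with the features serving as observations. Part (b) says that $\Lopt+\sigma^2$ is the harmonic mean of the shrunken eigenvalues, each shifted by $\sigma^2$. Predicting a corner of a matrix from its other three blocks is the idea behind bi-cross-validation \cite{owen}.

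Up to normalization, \eqref{eq:cubic} is a rectangular version \cite{BG} of Voiculescu's free Fisher information \cite{voiculescu}. The same quantity and the same limiting score appear in the denoising of rotationally invariant matrices under additive Gaussian noise \cite{troiani,PM}. Those works are the closest to our lower bound, and they rely on spherical integrals and methods of statistical physics. Our proof combines the second-order Stein identity \cite{stein,BZ} with the ordering of gradients of invariant convex functions \cite{lewis}. It allows the unbounded spectra that power laws produce. The treatment of noise in Lemma~\ref{lem:lower} follows the usual proof of Stam's inequality \cite{stam}.

\section{Discussion of Results}\label{sec:discuss}

We now take $\lambda_I=\lambda_+I^{-1-\alpha}$ with $\alpha>0$. Throughout this section, $T\to\infty$, $N/T\to q\in(0,\infty)$ and $M/T\to\infty$. Labels are clean unless we say otherwise.

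Measure $\Lambda$, $\sigma^2$ and all losses in units of $k\lambda_+T^{-\alpha}$. A Riemann sum gives
\[
D_\infty(\nu)=\int_0^\infty\frac{\dd t}{1+k\nu t^{1+\alpha}}=\nu^{-1/(1+\alpha)}.
\]
So the sequence is convergent, $\mu$ has mass one, and
\begin{equation}\label{eq:power}
W=d^{1+\alpha},\qquad\gamma=(q-d)(1-d)\,d^{-1-\alpha}.
\end{equation}
By \eqref{eq:muomega}, the kernel \eqref{eq:kernel} is
\[
\mathcal K(\gamma,\gamma')=\frac{q\,(d-d')}{WW'(\gamma'-\gamma)},
\]
where primes denote values at $\gamma'$.

It helps to label each ridge by a number $x$, defined through
\[
d=\frac{q}{1+q}\,x,\qquad 0<x<1+\min(q,1/q),\qquad\text{and to put}\quad\tau=\frac q{(1+q)^2}.
\]
Then $\mathcal K=(1+1/q)^\alpha/A(x,x')$, where
\begin{equation}\label{eq:A}
A(x,x')=\frac{(1-x'+\tau x'^2)\,x^{1+\alpha}-(1-x+\tau x^2)\,x'^{\,1+\alpha}}{x-x'} .
\end{equation}
On the diagonal, $A(x,x)=x^\alpha[1+\alpha-\alpha x+(\alpha-1)\tau x^2]$. In our units $\Lfit\to(1+1/q)^\alpha$, so Lemma~\ref{lem:upper} and \eqref{eq:limit} give
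\begin{equation}\label{eq:R}
\frac{\Lopt}{\Lfit}\to R_\alpha(q)=\inf\Big\{\sum_{i,j}\frac{c_ic_j}{A(x_i,x_j)}:\ \sum_ic_i=1\Big\}.
\end{equation}

\subsection{The Status of the Fit}

We first compare the optimum with \eqref{eq:fit}.

\begin{theorem}\label{thm:fit}
For every $q\in(0,\infty)$:
\begin{enumerate}
\item[(a)] if $\alpha<1$, then $R_\alpha(q)>1$;
\item[(b)] if $\alpha=1$, then $R_\alpha(q)=1$;
\item[(c)] if $\alpha>1$, then $R_\alpha(q)\le1/(1+(\alpha-1)\tau)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The single ridge $x=1$ has $A(1,1)=1+(\alpha-1)\tau$. This gives (c) and the upper bound in (b), for which the known ridge formula already suffices.

For the lower bounds, put $B=1-A$, and suppose that $B$ is a positive semidefinite kernel. Since $A(x,x)>0$, we have $B(x,x)<1$, and so $|B(x,x')|<1$. Then $1/A=1+B+B^2+\cdots$ pointwise. Every term is positive semidefinite by the Schur product theorem, so
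\begin{equation}\label{eq:schur}
\sum_{i,j}\frac{c_ic_j}{A(x_i,x_j)}\ge1+\sum_{i,j}c_ic_jB(x_i,x_j).
\end{equation}
For $\alpha=1$ we have $B=(1-x)(1-x')$, which proves (b).

For $\alpha<1$, use the classical representation
\begin{equation}\label{eq:loewner}
x^\alpha=\int_0^\infty\frac x{x+t}\,\kappa(\dd t),\qquad \kappa(\dd t)=\frac{\sin\pi\alpha}\pi\,t^{\alpha-1}\dd t .
\end{equation}
Inserting it in \eqref{eq:A} gives
\[
A=\int\frac{(1-t)xx'+t(x+x')-\tau x^2x'^2}{(x+t)(x'+t)}\,\kappa(\dd t).
\]
Subtracting this from $1=\int\kappa(\dd t)/(1+t)$, we find
\[
B=\int\frac1{(x+t)(x'+t)}\left[\frac{t^2(1-x)(1-x')}{1+t}+\tau x^2x'^2\right]\kappa(\dd t).
\]
So $B$ is positive semidefinite, and the last sum in \eqref{eq:schur} equals
\[
\int\Big[\frac{U_t^2}{1+t}+\tau V_t^2\Big]\kappa(\dd t),\qquad
U_t=\sum_ic_i\frac{t(1-x_i)}{x_i+t},\qquad V_t=\sum_ic_i\frac{x_i^2}{x_i+t}.
\]
With $\bar x=\sum_ic_ix_i$, we have the identity $tU_t-(1+t)V_t=t-(1+t)\bar x$. Applying Cauchy--Schwarz at each $t$ yields
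\begin{equation}\label{eq:gap}
R_\alpha(q)\ge1+\min_{\bar x\in\mathbb R}\int\frac{\tau\,(t-(1+t)\bar x)^2}{(1+t)(1+t+\tau t^2)}\,\kappa(\dd t).
\end{equation}
The integral converges. The minimum is positive because the functions $t$ and $1+t$ are not proportional.
\end{proof}

The exponents measured for language models are smaller than one \cite{kaplan,hoffmann}. In that range, no use of the features and labels can bring the loss of this model down to \eqref{eq:fit}, and \eqref{eq:gap} gives an explicit margin.

\subsection{One Ridge or Many}

Next we ask when a single ridge suffices. We allow any positive constant in the scaling of the ridge used in Lemma~\ref{lem:upper}.

\begin{theorem}\label{thm:ridge}
If $\alpha\ne1$, then
\[
\inf_{\gamma>0}\ \lim_{T\to\infty}\frac{\Loss(\widehat z_{\gamma k\lambda_+T^{1-\alpha}})}{\Lopt}>1 .
\]
If $\alpha=1$ and $T\sigma^2$ has a finite limit, then ridge regression with parameter $k\lambda_++N\sigma^2$ is asymptotically optimal among all learning rules, and
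\begin{equation}\label{eq:alpha1}
\Lopt=(1+o(1))\left[\frac{\Lfit}2+\sqrt{\frac{\Lfit^2}4+\frac{k\lambda_+\sigma^2}T}\ \right],\qquad k=\frac{\pi^2}4 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma=0$. By Lemma~\ref{lem:upper}, the ridge $\gamma_*$ attains the optimum exactly when $\omega=C(e+\gamma_*)\mu$ for some $C>0$. Take Stieltjes transforms using \eqref{eq:muomega}, and fix the additive constant by letting $\gamma\to\infty$. The condition becomes
\[
\frac d{q-d}=C\Big(d+\gamma_*\frac{1-d}\gamma\Big)\qquad\text{for all }\gamma>0 .
\]
By \eqref{eq:power}, this says that $1=C(q-d+\gamma_*d^\alpha)$ for all $d\in(0,\min(q,1))$. That holds if and only if $\alpha=1$, $\gamma_*=1$ and $C=1/q$.

For $\alpha\neq1$ it remains to check the ends of the range of $\gamma$. As $\gamma\to\infty$, we have $1/\mathcal K(\gamma,\gamma)\to0$. As $\gamma\to0$, we have $1/\mathcal K(\gamma,\gamma)\to aW_0/q$, which is less than $\Info_0$ by \eqref{eq:cubic}. The first claim follows by continuity.

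For $\alpha=1$ we have found $\omega=(e+1)\mu/q$. Hence $\omega_\sigma=(e+\gamma_*)\mu/q$ with $\gamma_*=1+q\sigma^2$, and this ridge is optimal. At $\gamma=\gamma_*$, equation \eqref{eq:power} reads
\[
\sigma^2=\frac1{d^2}-\frac{1+1/q}{d}.
\]
Also $1/\Info_\sigma=1/(q\,m(\gamma_*))=(q-d)/(qd^2)$. Subtracting, the limiting loss is $1/d$. Solving the quadratic for $1/d$ and restoring units gives \eqref{eq:alpha1}.
\end{proof}

The gap can be small. For $\alpha=3$ and $N=T$, in units of $k\lambda_+N^{-3}$, the fit is $8$, the best single ridge gives about $3.734$, and the optimum is about $3.703$ (Appendix~\ref{app:explicit}). In this example the lower bound shows that no algorithm improves on a tuned ridge by as much as one percent.

\subsection{Features or Samples}

Finally, fix the number $NT$ of entries of the feature matrix, and ask how to divide it between features and samples.

\begin{theorem}\label{thm:equi}
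For $0<\alpha\le1$, the limit of $(NT)^{\alpha/2}\Lopt$ is minimized over $q$ at $q=1$.
\end{theorem}

\begin{proof}
Put $v=\sqrt\tau\,x$, which ranges over $0<v<\sqrt{\min(q,1/q)}$. This range is largest at $q=1$, where $\tau=1/4$. Write $A(x,x')=\tau^{-\alpha/2}E_\tau(v,v')$. Since $\Lfit\sim k\lambda_+(NT\tau)^{-\alpha/2}$, equation \eqref{eq:R} gives
\[
(NT)^{\alpha/2}\Lopt\to k\lambda_+\inf\Big\{\sum_{i,j}\frac{c_ic_j}{E_\tau(v_i,v_j)}:\ \sum_ic_i=1\Big\}.
\]
From \eqref{eq:A},
\[
\frac1{E_\tau}-\frac1{E_{1/4}}=(\tau^{-1/2}-2)\cdot\frac1{E_\tau}\cdot\frac1{E_{1/4}}\cdot vv'\,\frac{v^\alpha-v'^{\,\alpha}}{v-v'} .
\]
The scalar factor is nonnegative. The kernels $1/E_\tau$ and $1/E_{1/4}$ are positive semidefinite by \eqref{eq:kernel}. So is the last kernel, by \eqref{eq:loewner} when $\alpha<1$ and trivially when $\alpha=1$. By the Schur product theorem, each quadratic form at ratio $q$ is at least the corresponding form at $q=1$.
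\end{proof}

So for $\alpha\le1$, the preference for equiparameterization proposed in \cite{MRS} holds even after optimizing over all learning rules.

\section{Conclusion and Future Directions}\label{sec:end}

We have determined the smallest test loss attainable in the model of \cite{MRS}. For clean labels it is the reciprocal of a free Fisher information, one term of which is the reciprocal of the ridgeless loss. Ridge combinations attain it to any accuracy.

Our proof uses compactness and gives no rate of convergence. It also assumes that $N$ and $T$ are comparable, and that the label noise is at most of the order of the noiseless loss. We have not proved Theorem~\ref{thm:equi} for $\alpha>1$.

\subsubsection*{Knowing the Feature Map?}

The lower bound concerns rules that see features and labels. A learner that is also given $u$, or that can change $u$ during training, is outside its scope, and so are non-Gaussian features. In the Gaussian model, any asymptotic gain over \eqref{eq:main} must come from such additional information. The formula therefore gives a baseline for measuring the benefit of feature learning.

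\appendix

\section{Random Matrix Estimates}\label{app:rmt}

Here we prove Lemma~\ref{lem:rmt}.

\subsection{The Trace of the Resolvent}

We start with a form of the Marchenko--Pastur equation that is uniform in the covariance. Let $A\succeq0$ have eigenvalues $a_I$, and let $Y=\sum_Ia_Ig_Ig_I^\top$ with independent standard Gaussian vectors $g_I\in\mathbb R^\ell$. For $\gamma>0$, let $\bar d\in[0,\ell)$ solve $\bar d=D_A(\gamma/(\ell-\bar d))$. We claim that
\begin{equation}\label{eq:MP}
\E|D_Y(\gamma)-\bar d|\le C\ell^{3/4}
\end{equation}
with an absolute constant $C$.

Let $Y_I=Y-a_Ig_Ig_I^\top$, $t_I=\gamma g_I^\top(Y_I+\gamma)^{-1}g_I$, and $f_I(t)=a_It/(\gamma+a_It)$. The Sherman--Morrison formula gives $D_Y(\gamma)=\sum_If_I(t_I)$. Put $t=\ell-\E D_Y(\gamma)$ and $H(s)=\sum_If_I(s)=D_A(\gamma/s)$.

The nonzero spectrum of $Y$ is that of a sum of $\ell$ independent positive rank-one matrices. Interlacing and the Efron--Stein inequality therefore give $\operatorname{Var}D_Y(\gamma)\le\ell$. Given $Y_I$, the variable $t_I$ has variance at most $2\ell$ and mean $\ell-D_{Y_I}(\gamma)$. This mean exceeds $\ell-D_Y(\gamma)$ by a number in $[0,1]$. Hence $\E|t_I-t|\le4\sqrt\ell$ and $\E t_I\le t+1$.

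Each $f_I$ is concave and nondecreasing, and $|f_I(s)-f_I(t)|\le f_I(t)|s-t|/t$. Therefore
\[
|\ell-t-H(t)|\le\frac{4\sqrt\ell}t\,H(t),\qquad \ell-t\le H(t+1).
\]
The number $\bar t=\ell-\bar d$ solves $\bar t+H(\bar t)=\ell$, and $H$ is nondecreasing. The second inequality thus gives $\bar t\le t+1$, so $|t-\bar t|\le\ell^{3/4}+1$ when $t\le\ell^{3/4}$. If $t>\ell^{3/4}$ and $\ell\ge8^4$, the first inequality gives $H(t)\le2\ell$, and then $|t-\bar t|\le|\ell-t-H(t)|\le8\ell^{3/4}$. Smaller $\ell$ are absorbed in $C$. With the variance bound, this proves \eqref{eq:MP}.

We also use a stability property. If $\Psi$ is nonincreasing and $\Psi(\bar d)=\bar d$, then $|\bar d-s|\le|\Psi(s)-s|$ for every $s$ in its domain.

Let $d=d(\gamma)$ and $\nu=\gamma/(q-d)$. First apply \eqref{eq:MP} to $Y=S$, with $A=\Lambda$, $\ell=T+1$ and ridge $\nu$. By \eqref{eq:d}, the point $s=Td$ solves the fixed-point equation up to $o(T)$. So $D_S(\nu)/T\to d$ in probability. Then apply \eqref{eq:MP} conditionally on $S$ to $Y=\Phi\Phi^\top$, with $A=S$, $\ell=N$ and ridge $T\gamma$. Since $T\gamma/(N-Td)\to\nu$, the point $s=Td$ again solves the equation up to $o(T)$ in probability. This proves (a).

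\subsection{Diagonal Entries}

Let $Y$ now be either $\Phi$ or $X^\top$, and let $\Pi=\gamma(Y^\top Y/T+\gamma)^{-1}$. By \eqref{eq:inv}, $\Pi_{00}$ has the law of $v^\top\Pi v$ for an independent uniform unit vector $v$. Given $\Pi$, this has variance $O(1/T)$. By (a) and interlacing, $\Pi_{00}$ tends in probability to $1-d$ when $Y=\Phi$, and to $1-d/q$ when $Y=X^\top$.

Next we bound the moments of $1/\Pi_{00}$. By \eqref{eq:conv}, we can choose $R,\delta>0$ with $(1+1/R)D_\infty(\nu_1)<\min(q,1)-3\delta$. Put $j=\lceil\delta T\rceil$. The number of eigenvalues of $\Lambda$ above $R\nu_1/T$ is at most $(1+1/R)T\overline D(\nu_1)$, which is at most $n-2j$ for large $T$. The other eigenvalues sum to at most $(R+1)\nu_1\overline D(\nu_1)=O(1)$.

Accordingly $Y=Y_1+Y_2$, where $Y_1$ has rank at most $n-2j$ and the entries of $Y_2$ have bounded moments of every order. The variable $b=\|Y_2\|_F^2/(jT)$ also has bounded moments. By Weyl's inequality, at least $j$ eigenvalues of $Y^\top Y/T$ are at most $b$. Thus
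\[
v^\top\Pi v\ge\frac{\gamma}{\gamma+b}\,\beta,
\]
where $\beta$ is the squared length of the projection of $v$ on a $j$-dimensional subspace determined by $Y$. The variable $\beta$ is independent of $b$, and it has a beta distribution with both parameters of order $T$. Each of its negative moments is bounded for large $T$. So $1/\Pi_{00}$ converges in every $L^p$. The case $Y=\Phi$ is (b).

For $Y=X^\top$, a Schur complement gives $1/\Pi_{00}=1+y^\top Q_\gamma y/T$. Taking the conditional expectation given $(S,\Phi)$ proves (c).

\subsection{The Smallest Eigenvalue of $S$}

Let $A=\Lambda(\Lambda+\nu_0/T)^{-1}$. Then $0\preceq A\preceq1$, $\tr A=T\overline D(\nu_0)$, and $S\succeq(\nu_0/T)Z^\top AZ$.

We use Gordon's comparison theorem \cite{gordon}. Let $P_{v,z}$ and $P'_{v,z}$ be centered Gaussian processes, continuous on a compact product set. Suppose that their mean-square increments agree between points with the same $v$, and that those of $P$ are no larger than those of $P'$ otherwise. Then $\E\min_v\max_zP\ge\E\min_v\max_zP'$.

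Take $P_{v,z}=z^\top Zv$ and $P'_{v,z}=z^\top g_1+v^\top g_2$, with independent standard Gaussian vectors $g_1,g_2$. Here $v$ is a unit vector in $\mathbb R^{T+1}$, and $z$ lies in the image of the unit ball under $A^{1/2}$. The mean-square increments are $|z-z'|^2+(z^\top z')|v-v'|^2$ and $|z-z'|^2+|v-v'|^2$, so the theorem applies. With the Gaussian Poincar\'e inequality, it gives
\[
\E\,s_{\min}(A^{1/2}Z)\ge\E|A^{1/2}g_1|-\E|g_2|\ge\sqrt{\tr A-1}-\sqrt{T+1}.
\]
The smallest singular value is a $1$-Lipschitz function of $Z$, so its variance is at most one. This proves (d) with $s_0=\frac12\nu_0(\sqrt{D_\infty(\nu_0)}-1)^2$.

\section{Explicit Solution at Equiparameterization}\label{app:explicit}

For clean power-law data with $N=T$, we have $\Lopt\sim k\lambda_+N^{-\alpha}/\Info_0$. We reduce $\Info_0$ to an elementary integral.

With principal logarithms, \eqref{eq:power} continues to $2\log(1-d)-(1+\alpha)\log d=\log\gamma$ off the negative axis. Write $d(-e-i0)=re^{i\theta}$ and $\arg(1-d)=-\vartheta$, with $\theta,\vartheta\in[0,\pi]$. Then $2\vartheta+(1+\alpha)\theta=\pi$. This excludes real boundary values, so $0<\theta<\pi/(1+\alpha)$ for almost every $e$. The law of sines in the triangle with vertices $0,1,d$ gives
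\[
r(\theta)=\frac{\cos((1+\alpha)\theta/2)}{\cos((1-\alpha)\theta/2)} .
\]
Along this curve, $e=|1-d|^2/r^{1+\alpha}$ runs from $0$ to $\infty$. It does so monotonically, because the derivative of $\gamma$ with respect to $d$ has no nonreal zeros.

We have $\pi e\rho=r\sin\theta=|1-d|\sin\vartheta$. Insert this in \eqref{eq:cubic} and integrate by parts. The boundary term $(r\sin\theta)^3/e$ vanishes at both ends, so
\[
\Info_0=\frac4{3\pi}\int_0^\infty\frac{(r\sin\theta)^3}{e^2}\,\dd e
=\frac4\pi\int_0^{\pi/(1+\alpha)}r^{1+\alpha}\cos^2\!\Big(\frac{1+\alpha}2\theta\Big)\,\frac{\dd(r\sin\theta)}{\dd\theta}\,\dd\theta .
\]
For $\alpha=1$ we have $r=\cos\theta$ and $\Info_0=1/2$, in agreement with Theorem~\ref{thm:fit}(b). For $\alpha=3$, the substitution $t=\tan\theta$ gives
\[
\Info_0=\frac4\pi\int_0^1\frac{(1-t^2)^6(1-4t^2-t^4)}{(1+t^2)^6}\,\dd t=22-\frac{1024}{15\pi},
\]
so $1/\Info_0\approx3.703$. By \eqref{eq:A}, the best single ridge gives $1/\max_{0<d<1}d^3(4-6d+2d^2)\approx3.734$.

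\end{document}
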